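# Spline estimators with a freely varying smoothing parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks whether the kernel of a penalized spline estimator keeps a bounded absolute mass when the smoothing parameter changes freely along the interval. We consider splines of degree $p$ on $K$ equidistant knot intervals, a penalty on the $q$th derivative, $1\le q\le p$, and equispaced data with the same number $M\ge p+1$ of points in each knot interval. If every knot interval has its own smoothing parameter, the uniform norm of the smoother is bounded in terms of $p$ and $q$ alone, whatever the sizes and ratios of these parameters. For $p=q$ the smoothing parameter may also vary arbitrarily inside the knot intervals. For $p>q$ it may not: for periodic splines and even $K$, the worst-case norm is then of exact order $\sqrt K$. The proof of the bound compares the estimator, at all scales at once, with an average of regression splines whose knots are Gaussian quadrature nodes.

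*Key words and phrases:* Equivalent kernels; Euler-Frobenius polynomials; Lebesgue constant; Shadrin's theorem; Spatially adaptive penalties.

## 1 Introduction

Schwarz and Krivobokova (2012) showed that a single number, $k_q=\lambda^{1/(2q)}\pi K$, places a spline estimator between regression splines ($k_q=0$) and smoothing splines ($k_q\to\infty$). They introduced a bandwidth that is valid over this whole range and based their local asymptotics on the decay of the equivalent kernel at that bandwidth. Such decay means in particular that the absolute values of the weights given to the data have a bounded sum. Related results for constant $\lambda$ are in Claeskens et al. (2009) and Xiao (2019).

Spatially adaptive estimators replace $\lambda$ by a function, see Abramovich and Steinberg (1996), Ruppert and Carroll (2000) and Pintore et al. (2006). Then $k_q$ depends on the location, and one fit can be a regression spline in one place and a smoothing spline in the next. Wang et al. (2013) obtained the equivalent kernel of adaptive smoothing splines for a fixed positive profile multiplied by a scalar that tends to zero. This leaves open what happens when $k_q$ moves between the two regimes arbitrarily often and arbitrarily fast. Is an estimator that is pieced together from stable estimators itself stable?

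The question contains a hard classical one. A penalty that is infinite on most knot intervals and zero on the others imitates a regression spline of degree $q-1$ with arbitrary knots. The stability of those splines was conjectured by de Boor and proved by Shadrin (2001). Passenbrunner and Shadrin (2014) derived kernel estimates from this theorem, and Keryan and Passenbrunner (2020) extended it to small perturbations of spline spaces. Closest to our setting, Lebair and Shen (2015) applied it to shape constrained B-spline fits, in which a set of differences of the coefficients is forced to vanish. For $p>q$, however, an integral penalty couples neighboring differences, and this coupling is not a small perturbation.

In this article we answer the question for equidistant knots and equispaced data. The estimator is stable under any variation of $\lambda$ from one knot interval to another. Variation within the knot intervals is harmless for $p=q$. For $p>q$ it can give the periodic estimator the largest order of norm that is possible at all.

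Section 2 fixes the notation. Section 3 states the stability results and Section 4 the instability result. Section 5 introduces a local bandwidth and the comparison estimator on which the argument rests, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries and notations

Let $y_i=f(x_i)+\epsilon_i$ with $x_i=i/N$, $i=1,\dots,N$. The knots are $k/K$, $k=0,\dots,K$. Throughout, $1\le q\le p$, and $M=N/K$ is an integer with $M\ge p+1$. For an integrable function $\lambda\ge0$, the estimator $\widehat f_\lambda$ minimizes
$$\frac1N\sum_{i=1}^N\{y_i-s(x_i)\}^2+\int_0^1\lambda(x)\{s^{(q)}(x)\}^2dx \tag{1}$$
over the splines $s\in C^{p-1}[0,1]$ of degree $p$ with these knots. The periodic estimator minimizes (1) over the periodic splines. In both cases we write $\widehat f_\lambda(x)=N^{-1}\sum_iW(x,x_i)y_i$ and study the Lebesgue constant
$$L(\lambda)=\sup_{x\in[0,1]}\frac1N\sum_{i=1}^N|W(x,x_i)|.$$

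We call $\lambda$ *$\kappa$-regular* if, for every knot interval $I$ and every polynomial $P$ of degree at most $p-q$,
$$\max_IP^2\int_I\lambda\le\kappa\int_I\lambda P^2. \tag{2}$$
This condition does not relate different knot intervals. It holds with $\kappa=(p-q+1)^2$ if $\lambda$ is constant on each knot interval. By compactness, it holds with $\kappa=\kappa(p,q,d)$ if $\lambda$ is a polynomial of degree at most $d$ on each of them. If $p=q$, it holds with $\kappa=1$ for every $\lambda$.

Let $B_i$ and $\widetilde B_j$ be the equidistant B-splines of degrees $p$ and $p-q$, restricted to $[0,1]$, and let $\Delta$ be the matrix of $q$th differences. If $s=\sum_i\beta_iB_i$, then $s^{(q)}=K^q\sum_j(\Delta\beta)_j\widetilde B_j$. The coefficients of $\widehat f_\lambda$ therefore solve $(Q+\Delta^\top G\Delta)\beta=b$, where
$$Q_{il}=\frac1M\sum_kB_i(x_k)B_l(x_k),\quad G_{jl}=K^{2q+1}\int_0^1\lambda\widetilde B_j\widetilde B_l,\quad b_i=\frac1M\sum_kB_i(x_k)y_k. \tag{3}$$

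A matrix is $r$-banded if its $(j,l)$ entry vanishes for $|j-l|>r$. We rely on three published results.

**(R1)** (Shadrin, 2001). The $L_2$ projection onto the splines of a given degree on an interval has an $L_\infty$ norm that is bounded in terms of the degree only, for all knot sequences.

**(R2)** (Demko et al., 1984). If a finite or bi-infinite symmetric $r$-banded matrix has its spectrum in $[1/\kappa,\kappa]$, the entries of its inverse are bounded by $Ce^{-c|j-l|}$. Here $C,c>0$ depend only on $r$ and $\kappa$.

**(R3)** (Schoenberg, 1973). Let $B_c$ be the centered cardinal B-spline of some degree $\ge1$. The zeros of $\sum_lB_c(1/2-l)z^l$ in $\mathbb C\setminus\{0\}$ are simple and negative. They are the zeros of an Euler-Frobenius polynomial or of its midpoint version.

## 3 Stability in the uniform norm

The main result is a statement about band matrices.

**Theorem 1** *Let $Q$ and $G$ be symmetric $r$-banded matrices of sizes $n$ and $n-q$. Suppose that*
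$$\kappa^{-1}I\le Q\le\kappa I,\qquad\kappa^{-1}\Lambda\le G\le\kappa\Lambda$$
*for some diagonal matrix $\Lambda\ge0$, and that all rows of $Q$, except possibly the first and last $r$, sum to one. Then*
$$\max_i\sum_l\left|\{(Q+\Delta^\top G\Delta)^{-1}\}_{il}\right|\le C(q,r,\kappa).$$

Nothing is assumed about the diagonal entries of $\Lambda$. For the matrices in (3) we obtain the following.

**Theorem 2** *In the setting of Section 2, let $\lambda$ be $\kappa$-regular. Then the estimator on $[0,1]$ and the periodic estimator both satisfy*
$$\|\widehat f_\lambda\|_\infty\le C\max_i|b_i|\qquad\text{and}\qquad L(\lambda)\le C,$$
*with $C=C(p,q,\kappa)$. In particular, $C$ depends only on $p$ and $q$ if $\lambda$ is constant on each knot interval, or if $p=q$.*

**Remarks**

1. Letting $M\to\infty$ gives $\sup_x\int_0^1|W(x,t)|dt\le C$ for the kernel of the continuous problem.
2. With diagonal $G$, Theorem 1 covers the difference penalty of Eilers and Marx (1996) with arbitrary weights. If also $Q=I$, it covers weighted Whittaker graduation.
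3. Infinite values of $\lambda$ on whole knot intervals are included by passing to the limit. So the bound holds for least-squares splines whose degree drops from $p$ to $q-1$ on an arbitrary set of knot intervals.

The vector $b$ does not depend on $\lambda$. Theorem 2 therefore controls the noise for all smoothing parameters simultaneously, including those selected from the data.

**Corollary 1** *Let the $\epsilon_i$ be independent, centered and sub-Gaussian with parameter $\sigma$. Then, with the supremum taken over all $\kappa$-regular $\lambda$,*
$$\mathrm E\sup_\lambda\|\widehat f_\lambda-\mathrm E\widehat f_\lambda\|_\infty\le C(p,q,\kappa)\,\sigma\sqrt{K\log(2K)/N}.$$

This is the usual order of the stochastic error of the single regression spline $\lambda=0$.

## 4 Variation between the knots

For $p>q$, condition (2) cannot be dropped.

**Theorem 3** *In the setting of Section 2, let $p>q$ and let $K$ be even. For the periodic estimator,*
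$$c\sqrt K\le\sup_{\lambda\ge0}L(\lambda)\le C\sqrt K,$$
*where $c,C>0$ depend only on $p$ and $q$. The same holds if the supremum is restricted to smooth positive functions $\lambda$.*

The upper bound is shared by every linear smoother with values in the spline space that does not increase the empirical $L_2$ norm. Together, Theorems 2 and 3 show that the periodic estimator is stable uniformly in $K$ and in all functions $\lambda$ if and only if $p=q$. The usual cubic spline with a second order penalty is thus stable with one parameter per knot interval, but not with an unrestricted function $\lambda$.

## 5 Local bandwidth and the comparison estimator

Our comparison estimator has degree $q-1$ and a ridge penalty on its truncated power coefficients. Write $\partial U=(-1)^qU^{(q)}$, and put $\mu(U,V)=\int UV\,d\mu$ for a measure $\mu$.

**Lemma 1** *Let $\mu=\sum_lm_l\delta_{\xi_l}$, $m_l>0$, have finitely many distinct atoms inside a bounded interval $J$, and let $|u|\le1$ on $J$. Let $\widetilde s$ minimize $\int_J(u-s)^2+\sum_la_l^2/m_l$ over*
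$$s=P+\sum_la_l\frac{(x-\xi_l)_+^{q-1}}{(q-1)!},\qquad\deg P<q.$$
*Then $\|\widetilde s\|_\infty\le C(q)$. Moreover, $u-\widetilde s=\partial\widetilde F$ on $J$ for some $\widetilde F\in W^q_\infty(\mathbb R)$ vanishing outside $J$, and*
$$\int_J\widetilde s\,\partial\Psi=\mu(\Psi,\widetilde F) \tag{4}$$
*for all $\Psi\in W^q_\infty(\mathbb R)$ vanishing outside $J$.*

The bound combines (R1) with the fact that a ridge estimator is an average of subset regressions, an idea due to Leamer and Chamberlain (1976).

To choose $\mu$ we need to know the scale on which the estimator works near each point. Put $v_j=1/\Lambda_{jj}$ and $\|U\|_v^2=\sum_jv_jU(j)^2$; the Appendix reduces Theorem 1 to the case $\Lambda_{jj}>0$, $j\in\mathbb Z$. Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. With $\chi_{z,t}(x)=\chi\{(x-z)/t\}$, define
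$$D(z,t)=\min_\omega\|\chi_{z,t}\,\omega\|_v^2,\qquad h(z)=\min\{t\ge1:\ tD(z,t)\ge1\}, \tag{5}$$
where $\omega$ runs over the monic polynomials of degree $q-1$.

For constant $\lambda$, away from the boundary, $h$ is of order $\max(1,k_q)$. It is thus a local version of the bandwidth of Schwarz and Krivobokova (2012), measured in knot intervals. The minimum over $\omega$ allows up to $q-1$ unpenalized places without a reduction of the bandwidth.

Where $h$ is large, we cut the line into windows much shorter than $h$. In each window we replace $G^{-1}$ by a Gaussian quadrature rule with $q$ nodes. After a small change of the test functions, the error is a negative power of $h$, so it can be summed over all dyadic scales. Where $h$ is bounded, an energy estimate is enough.

## 6 Conclusion

For equidistant knots and equispaced data, regression, penalized and smoothing spline behavior can be mixed freely from one knot interval to the next without loss of stability in the uniform norm. When $p>q$, unrestricted variation below the knot spacing can raise the norm of the periodic estimator to order $\sqrt K$. Our proof gives no useful numerical value for the constant in Theorem 2. Such a value, and the extension to varying smoothing parameters with uneven knots or designs, remain open.

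## A Proofs

### Proof of Lemma 1

Consider a finite-dimensional space with an inner product $a$, and let $s$ solve $a(s,\cdot)=\int u\,\cdot$. Let $\varphi\ne0$ be a linear functional with representer $w$, and put $\gamma=\varphi(w)>0$.

The solution for the inner product $a+\varphi\otimes\varphi$ is $s-\varphi(s)w/(1+\gamma)$. The solution for $a$ on the subspace $\varphi=0$ is $s-\varphi(s)w/\gamma$. The first is a convex combination of $s$ and the second.

Apply this to each penalty term in turn. It follows that $\widetilde s$ is a convex combination of $L_2$ projections of $u$ onto spline spaces with subsets of the knots $\xi_l$. Now (R1) gives the bound.

Since $u-\widetilde s$ is orthogonal to the polynomials of degree less than $q$, the function $\widetilde F$ exists. For $\Psi$ as in the lemma,
$$\int_J\frac{(x-\xi)_+^{q-1}}{(q-1)!}\,\partial\Psi(x)\,dx=\Psi(\xi).$$
The remaining normal equations thus read $a_l=m_l\widetilde F(\xi_l)$, and (4) follows. $\square$

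### Preparations for the proof of Theorem 1

Until the end of that proof, $C$ and $c$ are positive constants depending only on $q$, $r$ and $\kappa$. A set in the subscript of a norm restricts the norm to that set, and $\nabla$ is the first backward difference.

Extend $Q$ by the identity, and $G$ and $\Lambda$ by zero, to matrices on $\mathbb Z$. This leaves the relevant columns of the inverse unchanged. Then add $\eta I$, $0<\eta\le1$, to $G$ and $\Lambda$. It suffices to prove a bound that is independent of $\eta$. Now $0<\inf v_j\le\sup v_j<\infty$, and $v_j\ge1$ for $j\notin[1,n-q]$.

Let $e$ be the unit vector at some index $i_0$, and put $\beta=(Q+\Delta^\top G\Delta)^{-1}e$. By symmetry we must show that $\|\beta\|_1\le C$. We know that $\|\beta\|_2\le\kappa$ and, by (R2), that $\|\beta\|_1<\infty$. With $F=G\Delta\beta$ and $\Sigma(U,V)=U^\top G^{-1}V$,
$$\Delta^\top F=e-Q\beta,\qquad\Sigma(F,\Phi)=\langle\beta,\Delta^\top\Phi\rangle\quad\text{for all bounded }\Phi. \tag{6}$$
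By (R2), $(G^{-1})_{jl}=\sqrt{v_jv_l}\,R_{jl}$, where
$$\kappa^{-1}I\le R\le\kappa I,\qquad|R_{jl}|+|(Q^{-1})_{jl}|\le Ce^{-c|j-l|}. \tag{7}$$

A function is turned into a sequence by evaluating it at the integers. Then
$$(\Delta^\top U)_i=\int\partial U(x)\,\mathcal B(i-x)\,dx, \tag{8}$$
where $\mathcal B$ is the cardinal B-spline supported on $[0,q]$.

Conversely, a sequence $U$ is extended to a smooth function as follows. Take the polynomials of degree $q$ that interpolate it at $j,\dots,j+q$, and blend them with a fixed smooth, translation invariant partition of unity subordinate to the intervals $(j-1,j+1)$. This scheme is local, interpolates, and reproduces polynomials of degree $q$. Hence $|U^{(a)}(x)|$ is bounded by a multiple of the nearby values of $|\nabla^aU|$, for $a\le q$. Likewise, for $|x-i|\le1$, the difference $|\partial U(x)-(\Delta^\top U)_i|$ is bounded by a multiple of the nearby values of $|\nabla\Delta^\top U|$.

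Finally, let $z$ and $\xi_1,\dots,\xi_{q-1}$ be points of an interval $J$, and put $\omega_\xi=\prod_a(x-\xi_a)$. Let $\mathcal P_\xi U$ be the Hermite interpolant of $U$ at the $\xi_a$, plus $U^{(q-1)}(z)\,\omega_\xi/(q-1)!$. The map $\mathcal P_\xi$ reproduces polynomials of degree less than $q$. The interpolation error formula gives
$$|U-\mathcal P_\xi U|\le\|U^{(q)}\|_{1,J}\,|\omega_\xi|\quad\text{on }J. \tag{9}$$

**Lemma 2** *The function $h$ is 2-Lipschitz, and $h\le C$ outside $[1,n]$. For $h=h(z)$, $J=[z-h,z+h]$, $U\in W^q_1(J)$ and $a<q$,*
$$\|U^{(a)}\|_{\infty,J}\le Ch^{q-1-a}\left\{\|U^{(q)}\|_{1,J}+h^{1/2}\|\chi_{z,h}U\|_v\right\}.$$

### Proof of Lemma 2

The function $D(z,t)$ is continuous and nondecreasing in $t$. If $t'=t+2|z-z'|$, then $\chi_{z',t'}\ge\chi_{z,t}$, which proves the Lipschitz property. Every point outside $[1,n]$ is within a bounded distance of $q$ consecutive integers with $v_j\ge1$. This gives $h\le C$ there.

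Write $\chi=\chi_{z,h}$ and $D=D(z,h)\ge1/h$. Let $\omega_0,\dots,\omega_{q-1}$ be the monic orthogonal polynomials for the weights $\chi(j)^2v_j$. Their zeros lie in $J$, so $\|\omega_a\|_{\infty,J}\le(2h)^a$. Also
$$D^{1/2}\le\|\chi\,(x-z)^{q-1-a}\omega_a\|_v\le h^{q-1-a}\|\chi\omega_a\|_v.$$
Expanding a polynomial $P$ of degree less than $q$ in the $\omega_a$, we get
$$\|P\|_{\infty,J}\le Ch^{q-1}D^{-1/2}\|\chi P\|_v. \tag{10}$$

Take $P=\mathcal P_\xi U$, where $\xi$ consists of the zeros of the minimizer $\omega_{q-1}$ in (5). By (9),
$$\|\chi(U-P)\|_v\le D^{1/2}\|U^{(q)}\|_{1,J}. \tag{11}$$
The case $a=0$ follows from (9)–(11). The other cases follow from Taylor's formula and Markov's inequality. $\square$

Choose points $z_m$, $m\in\mathbb Z$, with $z_{m+1}=z_m+h_m/20$, where $h_m=h(z_m)$. We call $[z_m,z_{m+1})$ a *cell*. By Lemma 2, $h_{m+1}/h_m\in[0.9,1.1]$. Put
$$J_m(k)=[z_m-kh_m,\,z_m+kh_m],\qquad\mathcal E(J)=\|\beta\|_{2,J}+\|\Delta^\top F\|_{2,J}+\|F\|_{v,J}.$$

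**Lemma 3** *For all $t\ge1$ and $k\ge1$,*
$$\sum_{m:\ t\le h_m\le2t}\mathcal E\{J_m(k)\}\le Ck.$$

### Proof of Lemma 3

We use an exponential weight, as in Combes and Thomas (1973). Call $[z-h(z),z+h(z)]$ a ball. Put $\alpha_0=i_0$, and let $\alpha_{l+1}$ be the smallest right endpoint of a ball contained in $[\alpha_l,\infty)$. Proceed symmetrically to the left of $i_0$. Each interval $\Omega_l=[\alpha_l,\alpha_{l+1}]$ contains a ball, of radius $t_l$ say, while its interior contains none.

Let $\varphi$ be smooth, with $\varphi(i_0)=0$. Let it be constant between these balls and increase by one across each of them as we move away from $i_0$, with $|\varphi^{(a)}|\le Ct_l^{-a}$ for $1\le a\le q$. We stop the increase after a finite number of balls; no estimate depends on this number. Put $w=e^{\theta\varphi}$ and let $U$ be the sequence $wF$.

By (8) and the Leibniz rule,
$$\Delta^\top(w^{\pm1}U)=w^{\pm1}(\Delta^\top U+\theta\rho_\pm),\qquad\|\rho_\pm\|_2^2\le C\left(\|\Delta^\top U\|_2^2+\|U\|_v^2\right).$$
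Here the terms containing lower derivatives of $U$ are bounded by Lemma 2 on the chosen balls, whose interiors are disjoint.

Let $E(U,V)=\langle Q^{-1}\Delta^\top U,\Delta^\top V\rangle+\Sigma(U,V)$. By (7), conjugation with $w$ changes $Q^{-1}$ and $R$ by $O(\theta)$ in operator norm. For a small $\theta=\theta(q,r,\kappa)$, we thus obtain from (6)
$$\tfrac12E(U,U)\le E(w^{-1}U,wU)=\langle Q^{-1}e,\Delta^\top(wU)\rangle\le CE(U,U)^{1/2}.$$
Hence $\|w\Delta^\top F\|_2+\|wF\|_v\le C$. Since $\beta=Q^{-1}(e-\Delta^\top F)$, also $\|w\beta\|_2\le C$. Therefore $\mathcal E(\Omega_l)\le Ce^{-\theta|l|}$.

The points $z_m$ in the sum are $t/20$-separated. None of them lies in $\Omega_l$ at a distance greater than $2t$ from both endpoints. So each $\Omega_l$ meets at most $Ck$ of the intervals $J_m(k)$, and summing over $l$ proves the lemma. $\square$

Let $h_0$ be a large constant, to be fixed at the end. A cell is *coarse* if $h_m\ge h_0$. There are finitely many coarse cells, and $D(z_m,h_m)=1/h_m$ for each of them. We write $C_0$ for constants that may also depend on $h_0$. Lemmas 2 and 3 give
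$$\sum_{m:\ h_m\le2h_0}\Big\{\|\beta\|_{1,J_m(2)}+\sum_{a\le q}\|F^{(a)}\|_{\infty,J_m(1)}\Big\}\le C_0. \tag{12}$$
For coarse cells, define
$$T_m=\sum_{k\ge2}2^{-k}\left\{\|e\|_{1,J_m(k)}+\|\beta\|_{1,J_m(k)}+\|F\|_{v,J_m(k)}\right\}.$$
By Lemma 3 and the separation of the $z_m$,
$$\sum_{m:\ t\le h_m\le2t}T_m\le C(1+\|\beta\|_1). \tag{13}$$

**Lemma 4** *For a coarse cell, write $h=h_m$, $T=T_m$ and $\chi=\chi_{z_m,h}$. Then*
$$\|\chi F\|_v\le Ch^{-1/2}T,\qquad\|F^{(a)}\|_{\infty,J_m(1)}\le Ch^{q-1-a}T\quad(a<q),$$
$$\|\beta\|_{\infty,J_m(1/4)}+\|\nabla\beta\|_{1,J_m(1/4)}\le CT/h.$$

### Proof of Lemma 4

Since $|\chi(j)-\chi(l)|\le C|j-l|/h$, (7) implies that for $U$ supported in $J_m(1)$,
$$|\Sigma(F,\chi U)-\Sigma(\chi F,U)|\le Ch^{-1}T\|U\|_v. \tag{14}$$

By (6), $\|F^{(q)}\|_{1,J_m(1)}\le CT$. So (11) provides a polynomial $P$ of degree less than $q$ with $\|\chi(F-P)\|_v\le Ch^{-1/2}T$. From (6) and (10),
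$$|\Sigma(F,\chi^2P)|\le Ch^{-q}T\|P\|_{\infty,J_m(1)}\le Ch^{-1/2}T\|\chi P\|_v.$$
Together with (14), this gives $\Sigma(\chi P,\chi P)\le Ch^{-1/2}T\|\chi P\|_v$. The bound on $\|\chi F\|_v$ follows, and Lemma 2 gives the bounds on $F^{(a)}$.

Next, let $\rho$ be a sequence with $|\nabla^{q-1}\rho|\le1$ and with $\nabla^q\rho$ supported in $J_m(1/3)$. Subtract from $\rho$ its interpolant at the $q-1$ zeros of the minimizer $\omega$ in (5). This does not change $\nabla^{q-1}\rho$. On $J_m(1)$ we then have $|\rho|\le C|\omega|$ and, by Rolle's theorem, $|\rho^{(a)}|\le Ch^{q-1-a}$ for $a<q$.

Thus $\|\chi\rho\|_v\le Ch^{-1/2}$, and (14) gives $|\Sigma(F,\chi^2\rho)|\le CT/h$. Moreover, $\Delta^\top(\chi^2\rho)-\Delta^\top\rho$ is bounded by $C/h$ and supported in $J_m(2)$. By (6),
$$|\langle\beta,\Delta^\top\rho\rangle|\le CT/h.$$
Choosing $\nabla^{q-1}\rho$ to be a unit step bounds $|\beta_i|$. Choosing it to be a suitable sequence of signs bounds $\sum|\nabla\beta_i|$. $\square$

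We now construct the windows. Let $\delta=1/(16q^3)$. For a coarse cell with $h=h_m$, put
$$\ell=h^{1-\delta},\qquad g=h^{1-4q\delta},\qquad\varepsilon=h^{-\delta/2}.$$
Then
$$\ell/h=\varepsilon^2,\qquad(g/h)(h/\ell)^{2q}\le\varepsilon^2,\qquad\ell^{-1/q}(h/g)^q\le\varepsilon. \tag{15}$$

Divide the cell into pieces with lengths between $\ell$ and $2\ell$. The middle third of each piece contains an interval of length $c\ell$ at a distance of at least $c\ell$ from the zeros of $\omega$. On this interval $\sum v_j\le C\ell^{2-2q}/h$. By the pigeonhole principle and (15), it contains an interval $\Gamma$ of length $g$, which we call a *gap*, with
$$\sum_{j\in\Gamma}v_j\le C\varepsilon^2\ell h^{-2q}. \tag{16}$$

Consider a maximal sequence of consecutive coarse cells. The intervals between its consecutive gaps are *windows*, and they have lengths of order $\ell$. The interval from the midpoint of its first gap to the midpoint of its last gap is a *run*.

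Each window and each gap is assigned to the cell containing its left endpoint. It then lies in $J_m(1/8)$, together with its neighbors. For a window $I$, let $I^+$ be $I$ enlarged by a quarter of each adjacent gap, and put $\Sigma_I(U,V)=\Sigma(1_IU,1_IV)$. We abbreviate $\Sigma_I(U,U)$ to $\Sigma_I(U)$, and likewise for measures.

**Lemma 5** *For each window $I$ there are a positive measure $\mu_I$ with $q$ atoms, two maps $\mathcal P$ and $\widetilde{\mathcal P}$ of the form $\mathcal P_\xi$, and an invertible linear map $\Theta$ on the polynomials of degree less than $q$, with the following properties. All atoms and nodes are within distance $C$ of $I$, and*

*(i) $\Sigma_I(\Theta P,\Theta P')=\mu_I(P,P')$ for all such polynomials $P,P'$;*

*(ii) $\Sigma_I(U-\mathcal PU)+\mu_I(U-\widetilde{\mathcal P}U)\le Ch^{-1}\|U^{(q)}\|_{1,I^+}^2$;*

*(iii) on $I^+$, both $\Theta\widetilde{\mathcal P}U-\mathcal PU$ and $\Theta^{-1}\mathcal PU-\widetilde{\mathcal P}U$ are bounded by $C\ell^{-1/q}\sum_{a<q}\ell^a\|U^{(a)}\|_{\infty,I^+}$.*

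### Proof of Lemma 5

Let $X$ be multiplication by $x$ on the sequences on $I$, with the inner product $\Sigma_I$. By (7),
$$|\Sigma_I(XU,V)-\Sigma_I(U,XV)|\le C\|U\|_{v,I}\|V\|_{v,I}.$$
So $X$ differs from its symmetric part by $O(1)$ in norm. For the equivalent norm $\|\cdot\|_{v,I}$, the operator $X$ is symmetric with spectrum in $I$. By the Bauer-Fike theorem, the spectrum of its symmetric part is within distance $C$ of $I$.

Let $\psi_0,\dots,\psi_{q-1}$ be the monic orthogonal polynomials for $\Sigma_I$. Let $H$ be the compression of $X$ to their span, written in the corresponding orthonormal basis. It is a Hessenberg matrix with positive subdiagonal, and $H-H^\top=O(1)$.

Let $\widetilde H$ be the symmetric tridiagonal matrix with the same diagonal and subdiagonal. Then $H-\widetilde H=O(1)$. The eigenvalues of all leading blocks of both matrices are within distance $C$ of $I$.

Define $\mu_I$ as $\Sigma_I(1)$ times the spectral measure of $\widetilde H$ at the first basis vector. This is the Gaussian rule of Golub and Welsch (1969). Its monic orthogonal polynomials $\widetilde\psi_a$ satisfy $\mu_I(\widetilde\psi_a)=\Sigma_I(\psi_a)$, because both sides equal $\Sigma_I(1)$ times the product of the first $a$ squared subdiagonal entries. Thus $\Theta\widetilde\psi_a=\psi_a$ defines a map satisfying (i).

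Let $\widetilde\xi$ be the zeros of $\widetilde\psi_{q-1}$, and let $\xi$ be the real parts of the zeros of $\psi_{q-1}$. Put $\mathcal P=\mathcal P_\xi$ and $\widetilde{\mathcal P}=\mathcal P_{\widetilde\xi}$, both with $z$ the midpoint of $I$. On the real line $|\omega_\xi|\le|\psi_{q-1}|$. By the minimality of orthogonal polynomials,
$$\mu_I(\widetilde\psi_{q-1})=\Sigma_I(\psi_{q-1})\le\kappa D(z_m,h)=\kappa/h.$$
Now (7) and (9) give (ii).

The polynomials $\psi_a$ and $\widetilde\psi_a$ are the characteristic polynomials of the leading blocks of $H$ and $\widetilde H$. Rescaled to be monic in $(x-z)/\ell$, they have bounded coefficients that differ by $O(1/\ell)$. Hence $\Theta^{\pm1}$ differ from the identity by $O(1/\ell)$ in the uniform norm on $I^+$.

By Ostrowski's bound for the perturbation of polynomial roots, the nodes can be ordered so that $|\xi_a-\widetilde\xi_a|\le C\ell^{1-1/q}$. The Newton form of the interpolant involves divided differences of orders at most $q-2$. A divided difference of order $a$ is Lipschitz in its nodes, with constant $C\|U^{(a+1)}\|_\infty$. This bounds $\mathcal PU-\widetilde{\mathcal P}U$ and proves (iii). $\square$

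### Proof of Theorem 1

*Step 1: the comparison estimator.* Regard $\beta$ also as the step function equal to $\beta_i$ on $[i,i+1)$, and let $u=\operatorname{sign}\beta$. Put $\mu=\sum_I\mu_I$ and apply Lemma 1 on each run. Outside the runs, put $\widetilde s=u$ and $\widetilde F=0$. On the whole line we then have
$$\partial\widetilde F=u-\widetilde s,\qquad|\widetilde s|+|\partial\widetilde F|\le C.$$

For each window choose a smooth cutoff $\chi_I$ that is supported in $I^+$, equals one within distance $cg$ of $I$, and satisfies $|\chi_I^{(a)}|\le Cg^{-a}$. Choose also a smooth $\zeta$ with $|\zeta^{(a)}|\le C$, $a\le q$, that vanishes outside the runs and equals one inside them except within unit distance of their ends. Define
$$\Phi=\widetilde F+\sum_I\chi_I\,(\Theta\widetilde{\mathcal P}\widetilde F-\mathcal P\widetilde F),\qquad\Psi=\zeta F+\sum_I\chi_I\,(\Theta^{-1}\mathcal PF-\widetilde{\mathcal P}F).$$
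In each window, $\mathcal P\Phi=\Theta\widetilde{\mathcal P}\widetilde F$ and $\widetilde{\mathcal P}\Psi=\Theta^{-1}\mathcal PF$. By Lemma 5(i),
$$\Sigma_I(\mathcal PF,\mathcal P\Phi)=\mu_I(\widetilde{\mathcal P}\Psi,\widetilde{\mathcal P}\widetilde F). \tag{17}$$

*Step 2: bounds for $\widetilde F$.* Let $\varepsilon_0=h_0^{-\delta/2}$ and
$$Z=1+\sup_zh(z)^{-q}\|\widetilde F\|_{\infty,[z-h(z),z+h(z)]}<\infty.$$
Fix $z$ and put $t=h(z)$. Since $\partial\widetilde F$ is bounded, Taylor's formula gives $|\widetilde F^{(a)}|\le CZt^{q-a}$ on $[z-6t,z+6t]$ for $a\le q$. Using the test function $\chi_{z,6t}\widetilde F$ in (4), we get
$$\int_{z-3t}^{z+3t}\widetilde F^2d\mu\le CZt. \tag{18}$$

Now consider a window $I$ and an adjacent gap $\Gamma$, with the parameters $h,\ell,\varepsilon$ of the cell of $I$. Lemma 5(iii) and (15) give
$$|\Phi-\widetilde F|\le C\varepsilon Zh^q,\qquad|\partial\Phi-\partial\widetilde F|\le C\varepsilon Z\quad\text{on }I^+. \tag{19}$$
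Lemma 5(i), (ii) and (16) give
$$\|\Phi\|_{v,I}^2\le C\mu_I(\widetilde F)+C\ell^2/h,\qquad\|\Phi\|_{v,\Gamma}^2\le C\varepsilon^2Z^2\ell. \tag{20}$$

The function $\Phi$ vanishes outside the windows and gaps. Those that meet $[z-t,z+t]$ have $h\le Ct$, and they lie in $[z-2t,z+2t]$ if $h_0$ is large. Summing (20) and using (18),
$$\|\chi_{z,t}\Phi\|_v^2\le Ct(Z+\varepsilon_0^2Z^2).$$
Apply Lemma 2 to $\Phi$ and use (19). This yields $Z\le C\sqrt Z+C\varepsilon_0Z$. For large $h_0$ it follows that $Z\le C$.

*Step 3: comparison of the two forms.* We claim that
$$|\Sigma(F,\Phi)-\mu(\Psi,\widetilde F)|\le C+C\sum_m\varepsilon_mT_m, \tag{21}$$
where the sum runs over the coarse cells.

Fix one such cell. Sums over $I$ and $\Gamma$ below refer to its windows and gaps, and to the adjacent gaps. There are at most $Ch/\ell$ of them. Put
$$r_I=h^{-1/2}\|F^{(q)}\|_{1,I^+},\qquad\widetilde r_I=h^{-1/2}\ell,$$
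$$E_I=\|F\|_{v,I}+r_I,\qquad\widetilde E_I=\mu_I(\widetilde F)^{1/2}+\widetilde r_I.$$
Near $I$, the differences $\Phi-\widetilde F$ and $\Psi-F$ are polynomials of degree less than $q$. So (17) and Lemma 5(i), (ii) imply
$$|\Sigma_I(F,\Phi)-\mu_I(\Psi,\widetilde F)|\le C(r_I\widetilde E_I+E_I\widetilde r_I).$$

Let $\iota=1$ if $i_0\in J_m(1/4)$, and $\iota=0$ otherwise. Only boundedly many cells have $\iota=1$. By (6), Lemma 4 and (18),
$$\sum_Ir_I^2\le C\frac{\varepsilon^2T^2+\iota}h,\quad\sum_I\widetilde r_I^2\le C\varepsilon^2h,\quad\sum_IE_I^2\le C\frac{T^2}h,\quad\sum_I\widetilde E_I^2\le Ch.$$
By the Cauchy-Schwarz inequality, the windows of the cell contribute at most $C(\varepsilon T+\iota)$.

It remains to bound the terms $(G^{-1})_{jl}F_j\Phi_l$ in which $j$ and $l$ do not lie in the same window. We group them by the cell to which the window or gap containing $l$ is assigned. By (16), (18), (20) and Lemma 4,
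$$\sum_\Gamma\|\Phi\|_{v,\Gamma}^2\le C\varepsilon^2h,\qquad\sum_\Gamma\|F\|_{v,\Gamma}^2\le C\varepsilon^2T^2/h,\qquad\sum_I\|\Phi\|_{v,I}^2\le Ch.$$
There are three kinds of terms.

- The terms with $l$ in a gap contribute at most $Ch^{-1/2}T\cdot\varepsilon h^{1/2}$, by (14) and Lemma 4.
- The terms with $l$ in a window and $j$ in an adjacent gap contribute at most $C\varepsilon h^{-1/2}T\cdot h^{1/2}$.
- All other terms have $|j-l|\ge cg$. By (7), they contribute at most $Ch^2e^{-cg}T\le C\varepsilon T$.

This proves (21).

*Step 4: conclusion.* Let $\mathcal R$ denote any quantity bounded in absolute value by $C_0+C\sum_m\varepsilon_mT_m$. By (12) and Lemma 4, $\|\nabla\beta\|_1=\mathcal R$.

The integer translates of $\mathcal B$ sum to one. So $\sum_i\beta_i\mathcal B(i-\cdot)$ differs from the step function $\beta$ by at most $C\|\nabla\beta\|_1$ in $L_1$. From (6), (8) and (19),
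$$\Sigma(F,\Phi)=\int\beta\,\partial\Phi+\mathcal R=\int\beta\,(u-\widetilde s)+\mathcal R. \tag{22}$$

All but at most $2r$ rows of $Q$ sum to one, so $\|Q\beta-\beta\|_1\le C(1+\|\nabla\beta\|_1)$. By (6) and the properties of the extension scheme, $\|\partial F+\beta\|_1=\mathcal R$.

The function $(1-\zeta)F$ is supported in cells with $h_m\le2h_0$, where (12) applies. The corrections in $\Psi$ have $q$th derivatives bounded by $C\varepsilon T/h$, by Lemmas 4 and 5(iii) and by (15). Therefore $\|\partial\Psi-\partial F\|_1=\mathcal R$, and (4) gives
$$\mu(\Psi,\widetilde F)=\int\widetilde s\,\partial\Psi=-\int\widetilde s\,\beta+\mathcal R. \tag{23}$$

Combining (21)–(23), we find $\|\beta\|_1=\int\beta u=\mathcal R$. Summing (13) over $t=2^kh_0$, $k\ge0$, now gives
$$\|\beta\|_1\le C_0+Ch_0^{-\delta/2}(1+\|\beta\|_1).$$
The constant $C$ does not depend on $h_0$, and $\|\beta\|_1$ is finite. A sufficiently large $h_0=h_0(q,r,\kappa)$ completes the proof. $\square$

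### Proof of Theorem 2

On each knot interval, the B-splines that do not vanish there form a basis of the polynomials of their degree. For $M\ge p+1$, the root mean square of a polynomial of degree $p$ over the $M$ design points in the interval is equivalent to its uniform norm. The constants are independent of $M$, because these means converge to the integral mean. Hence $cI\le Q\le CI$.

In the same way, (2) gives $c\Lambda\le G\le C\Lambda$, where $\Lambda_{jj}$ is $K^{2q+1}$ times the integral of $\lambda$ over the support of $\widetilde B_j$. Both $Q$ and $G$ are $p$-banded. Except for the first and last $p$ indices,
$$\sum_lQ_{il}=M^{-1}\sum_kB_i(x_k)=1.$$
Theorem 1 now gives $\|\widehat f_\lambda\|_\infty\le\|\beta\|_\infty\le C\|b\|_\infty\le C\max_i|y_i|$.

In the periodic case, extend $\lambda$, the data and the coefficients periodically. Then $\beta$ solves the bi-infinite normal equations. Let $Q_n$ and $G_n$ be the principal submatrices on $[-n,n]$ and $[-n,n-q]$, and put $A_n=Q_n+\Delta^\top G_n\Delta$. These matrices satisfy the assumptions of Theorem 1.

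On $[-n,n]$, the vector $A_n\beta-b$ is bounded uniformly in $n$ and supported within a bounded distance of $\pm n$. Apply (R2) to $A_n$, with constants that may depend on $\lambda$ and $K$ but not on $n$. It gives $(A_n^{-1}b)_i\to\beta_i$ for each fixed $i$. Thus $\|\beta\|_\infty\le C\|b\|_\infty$ again. $\square$

### Proof of Corollary 1

By Theorem 2, the supremum is at most $C\max_i|M^{-1}\sum_kB_i(x_k)\epsilon_k|$. This is a maximum of at most $K+p$ sub-Gaussian variables, each with parameter at most $\sigma/\sqrt M$. The standard maximal inequality gives the result. $\square$

### Proof of Theorem 3

Let $\|\cdot\|_N$ be the empirical $L_2$ norm. The upper bound follows from
$$\|\widehat f_\lambda\|_\infty\le C\sqrt K\,\|\widehat f_\lambda\|_N\le C\sqrt K\,\|y\|_N.$$
Constants are reproduced, so $L(\lambda)\ge1$. It therefore suffices to prove the lower bound for large $K$.

For a small $\theta>0$, put $a_j=e^{-\theta|j|}+K^{-1/2}$ for $|j|\le K/2$, and extend this sequence periodically. Let $\phi=\sum_j(-1)^ja_jB_j$. Rescale and shift the axis so that $\phi^{(q)}=\sum_jd_jB_c(\cdot-j)$, where $B_c$ has degree $p-q\ge1$. The $d_j$ alternate in sign, and $|d_{j+1}/d_j|\in[e^{-\theta},e^\theta]$.

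The Euler spline $\sum_l(-1)^lB_c(x-l)$ is odd about $1/2$ and vanishes on no interval. As $\theta\to0$, the function $\phi^{(q)}(j+\cdot)/d_j$ converges to it locally uniformly, and uniformly in $j$ and $K$. So $\phi^{(q)}$ has zeros $\xi_j=j+1/2+o(1)$, which we choose periodically.

We claim that, for small $\theta=\theta(p,q)$, a periodic spline $s$ with $s^{(q)}(\xi_j)=0$ for all $j$ lies in the span of $1$ and $\phi$. Write the B-spline coefficients of $s^{(q)}$ as $d_lu_l$. Since $\sum_lB_c(\xi_j-l)d_l=0$, summation by parts turns the conditions into
$$\sum_lt_{jl}(u_{l+1}-u_l)=0,\qquad t_{jl}=\sum_{i\le l}B_c(\xi_j-i)\,d_i/d_j.$$
The matrix $(t_{jl})$ is banded. As $\theta\to0$, it converges in the operator norm on $\ell_\infty$ to the Toeplitz matrix with symbol
$$\frac1{1-z}\sum_iB_c(1/2-i)(-z)^i.$$
By (R3), the only zero of the sum on the unit circle is a simple zero at $z=1$. The symbol thus has no zero on the circle, and the limit is invertible. For small $\theta$, so is $(t_{jl})$. Hence $u$ is constant, which proves the claim.

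Return to the original axis. Let smooth positive functions $\lambda$ converge weakly to $t\sum_j\delta_{\xi_j}$, and then let $t\to\infty$. Since $s^{(q)}$ is continuous, the smoother converges to the least-squares projection onto the span of $1$ and $\phi$. Its kernel is
$$1+\phi_0(x)\phi_0(x')/\|\phi_0\|_N^2,$$
where $\phi_0$ is $\phi$ minus its empirical mean.

That mean is $K^{-1}\sum_j(-1)^ja_j=O(1/K)$, the sum being taken over one period. The norm equivalences on each knot interval now give
$$\|\phi_0\|_\infty\ge c,\qquad N^{-1}\sum_i|\phi_0(x_i)|\ge cK^{-1/2},\qquad\|\phi_0\|_N^2\le C/K.$$
The Lebesgue constant of the limit is therefore at least $c\sqrt K-1$. $\square$
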